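# The Exact Price of Assigning Hidden Parameters in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the hidden parameters of a shallow network before seeing the data turns training into a linear problem. For inputs of bounded density this is known to cost nothing in rate. We determine what it costs in the uniform norm, or equivalently for arbitrary input distributions. The best $N$ threshold neurons fixed in advance approximate the Hölder ball of smoothness $r$ in dimension $d\ge3$ with error $N^{-\min\{r/(d+1/2),1\}+o(1)}$. For $d=2$ and $r\le7/4$ the error is $N^{-3r/7+o(1)}$. The lower bound allows arbitrary hidden parameters and unrestricted outer weights. The optimal assignment is polynomially worse than training and, for $d\ge4$, polynomially better than independent random features. The same exponents hold for ReLU$^k$ networks in $W^k_\infty$. We deduce the width needed for distribution-free minimax regression, and a sharp Cramér–Wold theorem for finitely many half-spaces.

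## I. Introduction

A feed-forward neural network (FNN) $\sum_{i\le N}a_i\phi(\alpha_i\cdot x-b_i)$ has two kinds of parameters. Following Fang, Lin and Xu [1], we call $(\alpha_i,b_i)$ *hidden* and $a_i$ *bright*. One-stage learning (OSL) trains both kinds. Two-stage learning trains only the bright ones, after assigning the hidden ones at random (LtRaHP) or deterministically (LtDaHP). The thesis of [1] is that LtDaHP is as accurate as OSL and better than LtRaHP.

The existing theory does not separate the three schemes on the usual $L^2$ smoothness classes. All three attain the order $N^{-r/d}$, up to logarithms, in a range of $r$ [1]–[3]. Recent work treats parameter geometry [4], ridge integral spaces in $L^p$ with $p<\infty$ [5], and smooth activations [6], [7]. Separations between trained and random features, such as [8], concern growing dimension.

An $L^2$ estimate gives a learning rate when the input distribution has a bounded density, which is the distortion condition of [1]. A hidden layer chosen in advance, however, may have to serve any input distribution. By duality, this is equivalent to approximation in the uniform norm. Trained networks keep the order $N^{-r/d}$ in that norm [9], [10]. The question is how close the best fixed layer can come.

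We answer this question in every dimension. Put
$$\gamma_2=\tfrac73,\qquad \gamma_d=d+\tfrac12\quad(d\ge3).$$
For threshold neurons and $0<r<(d+1)/2$, the widths needed for uniform error $\varepsilon$ on the Hölder ball are as follows.

| Hidden parameters | Width |
|---|---|
| Trained [9], [10] | at most $C\varepsilon^{-d/r}$ |
| Best fixed assignment (Theorem 1) | exactly $\varepsilon^{-\gamma_d/r+o(1)}$ |
| Independent, with bounded density (Proposition 2) | at least $\varepsilon^{-(d+\frac{d-1}{d+1})/r+o(1)}$ |

Without the distortion condition, then, the first half of the thesis fails by an exact power of the width. The second half holds by a power of the width when $d\ge4$. For $d\ge3$ the optimum is attained by a modification of the architecture of [1], in which each inner weight carries many thresholds.

Section II describes this assignment. Section III states and discusses the theorems, and Section IV concludes. All proofs are in the Appendix.

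## II. An Optimal FNN-Realization of LtDaHP

Let $d\ge2$, and let $\mathbb B^d$ be the closed unit ball. Fix an integer $k\ge0$. Put $\sigma_0(t)=\mathbf 1\{t\ge0\}$ and $\sigma_k(t)=t^k\sigma_0(t)/k!$.

An *assignment* is a finite set $\Theta\subset\mathbb S^{d-1}\times\mathbb R$. Its hypothesis space $\mathcal H_\Theta$ is spanned by the neurons $\sigma_k(\alpha\cdot x-b)$, $(\alpha,b)\in\Theta$, and the polynomials of degree at most $k$. Distances are measured in the norm
$$\max_{|\beta|\le k}\ \sup_{\mathbb B^d}|\partial^\beta g|,$$
with the convention $\sigma_k^{(k)}=\sigma_0$. The main case is $k=0$, that of threshold neurons in the uniform norm.

### A. Motivations

A polynomial of degree $s$ is a sum of $n\asymp s^{d-1}$ ridge functions. Replacing each of them by a staircase with $\ell$ steps produces $n$ errors. In $L^2$ these errors can be made almost orthogonal [2]. At a single point, however, a target chosen after the thresholds can align their signs. We therefore need thresholds for which the bright parameters can restore square-root cancellation, for every target and at every point.

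### B. Thresholds with square-root cancellation

Let $\alpha_1,\dots,\alpha_n\in\mathbb S^{d-1}$ be arbitrary and let $\ell\ge2$. Cut $[-1,1)$ into $\ell$ equal half-open intervals $I$, and cut each $I$ into $n$ equal parts. Call the left endpoints of these two partitions *coarse* and *fine* points.

To each $\alpha_j$ attach all the coarse points as thresholds, together with one fine point $b_{j,I}\in I$ for each $I$. This gives an assignment $\Theta$ with at most $2n\ell$ elements.

**Proposition 1.** *For all but a fraction $1/(n\ell)$ of the tables $(b_{j,I})$, the following holds simultaneously for all $\varphi_1,\dots,\varphi_n\in C^{k+1}[-1,1]$:*
$$\operatorname{dist}\Big(\sum_j\varphi_j(\alpha_j\cdot x),\mathcal H_\Theta\Big)\le C_{d,k}\,\frac{\log^{3/2}(n\ell)}{\ell}\Big(\sum_j\|\varphi_j^{(k+1)}\|_\infty^2\Big)^{1/2}.\tag{1}$$

### C. The scheme

Let $d\ge3$ and let $N$ be large.

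*Stage 1.* For each $s=1,2,4,\dots$ with $s\le N^{1/\gamma_d}$, take a positive cubature rule of degree $2s$ on $\mathbb S^{d-1}$ with $n_s\le Cs^{d-1}$ nodes and weights at most $Cs^{1-d}$. Spherical designs provide such rules [11]. Use the nodes as inner weights, and attach a table satisfying (1) with
$$\ell_s=\Big\lfloor\frac{N}{2n_s\log_2(2N)}\Big\rfloor .$$
Let $\Theta_N$ be the union of these assignments. It has at most $N$ elements.

*Stage 2.* Fit the bright parameters to the data.

The assignment $\Theta_N$ depends only on $N$, $d$ and $k$. It does not depend on the target, its smoothness or the input distribution. The planar assignment is given in Part B of the Appendix.

## III. Theoretical Assessment

### A. The exact approximation exponent

Let $\mathcal F^r$ be the unit ball of the Hölder space $C^r(\mathbb B^d)$. Its functions have derivatives up to order $\lceil r\rceil-1$ bounded by 1, and the top derivatives are $(r+1-\lceil r\rceil)$-Hölder with constant 1. Define
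$$E(\Theta,r)=\sup_{f\in\mathcal F^{r+k}}\operatorname{dist}(f,\mathcal H_\Theta),\qquad E_N(r)=\inf_{\#\Theta\le N}E(\Theta,r).$$

**Theorem 1.** *Let $d\ge2$, $k\ge0$ and $r>0$, with $r\le7/4$ if $d=2$. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $N\ge2$,*
$$cN^{-\min\{r/\gamma_d,1\}-\varepsilon}\le E_N(r)\le CN^{-\min\{r/\gamma_d,1\}}\log^{7/2}N.\tag{2}$$
*The upper bound is attained by an assignment that does not depend on $r$.*

In every dimension this includes the range $r\le(d+1)/2$ considered in [1].

### B. Generalization without a distortion condition

Let $k=0$. Let $\mathcal J_r$ consist of all distributions $\rho$ on $\mathbb B^d\times[-2,2]$ whose regression function $f_\rho$ lies in $\mathcal F^r$. No condition is placed on the marginal $\rho_X$. For a sample $\mathbf z$ of size $m$, put
$$\mathcal R_{m,N}=\inf_{\#\Theta\le N}\ \inf_{\mathbf z\mapsto f_{\mathbf z}\in\mathcal H_\Theta}\ \sup_{\rho\in\mathcal J_r}\mathbf E\|f_{\mathbf z}-f_\rho\|^2_{L^2(\rho_X)}.$$

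**Theorem 2.** *For $d$ and $r$ as in Theorem 1,*
$$\mathcal R_{m,N}\asymp m^{-2r/(2r+d)}+E_N(r)^2.$$
*Hence the least width at which a fixed hidden layer attains the minimax order $m^{-2r/(2r+d)}$ is*
$$N=m^{\max\{\gamma_d,r\}/(2r+d)+o(1)}.$$

For comparison, the width used in [1] under the distortion condition is $m^{d/(2r+d)}$.

### C. Remarks

*1) On random assignment.* The tools behind Theorem 1 also give the following comparison.

**Proposition 2.** *Let $\Theta$ consist of $N$ independent samples from a fixed bounded density on $\mathbb S^{d-1}\times\mathbb R$, and put $\gamma'_d=d+\frac{d-1}{d+1}$. For all $r,\varepsilon>0$, the probability that $E(\Theta,r)\ge N^{-r/\gamma_d'-\varepsilon}$ tends to one.*

For $d\ge4$ we have $\gamma_d'>\gamma_d$. Thus $\Theta_N$ beats such random features by a power of $N$ for every $r<\gamma'_d$.

*2) On the Cramér–Wold theorem.* A probability measure is determined by the masses of all half-spaces. Quantitative versions such as [12] use all one-dimensional projections. Theorem 1 gives the accuracy attainable with finitely many half-spaces.

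**Corollary 1.** *With $P,P'$ ranging over probability measures on $\mathbb B^d$ and $H_i$ over closed half-spaces,*
$$\inf_{H_1,\dots,H_N}\ \sup\{W_1(P,P'):P(H_i)=P'(H_i)\text{ for all }i\}=N^{-1/\gamma_d+o(1)}.$$

*3) On other sigmoid functions.* Let $k=0$ and let $\phi$ be any bounded sigmoid. Shift the thresholds of each inner weight to the left by a tiny generic amount, which does not affect the proof of the upper bound. Then the hyperplanes are distinct, none is tangent to the ball, and at most $d$ pass through any point.

Suppose that $f$ is continuous and $\|f-g\|_\infty\le\varepsilon$. The neurons of $g$ that cut the ball have coefficients at most $2\varepsilon$ in modulus, and the others can be absorbed in the constant term. Replacing $\sigma_0(t)$ by $\phi(Kt)$ therefore changes $g$ by at most $C_{d,\phi}\varepsilon$ once $K\ge K_0(\Theta,\phi)$.

So the upper bound holds for every bounded sigmoid, and $\gamma_d$ is the best exponent valid for this whole class. Particular smooth sigmoids with specially scaled weights can do better [13].

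*4) On the origin of the exponent.* The hard target consists of $R$ slabs of width $1/R$ whose hyperplanes share an axis of codimension two. Heuristically, a fixed layer has $L=N/R^d$ neurons aligned with a typical slab. Parallel neurons leave an error $1/L$ per slab. At the axis these errors add up to $\sqrt R/L$, which forces $L\ge R^{1/2}$. In the plane, scattered lines are more efficient than parallel ones, and $L=R^{1/3}$ suffices. The main difficulty is to rule out all other configurations, including those clustered at many scales.

*5) On the methods.* Proposition 1 is in the spirit of Kashin's theorem [14]. Its proof uses Maurey's sampling argument [15], as in [16]. The ridge decomposition comes from [1], [2], and the planar upper bound uses Matoušek's discrepancy theorem [17].

Lemma 2 is a weighted Radon–Plancherel estimate. It is related to lower bounds for half-space discrepancy [18] and to visibility in limited-data tomography [19]. Arbitrary configurations are handled by a multiscale interpolation (Lemmas 5 and 6) built on $\varepsilon$-nets [20].

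## IV. Conclusions

- The width exponent of the best fixed threshold layer in the uniform norm is $7/3$ for $d=2$ and $d+1/2$ for $d\ge3$.
- This exponent also governs distribution-free regression, recovery of measures from half-spaces, and ReLU$^k$ approximation in $W_\infty^k$.
- For $d\ge4$, sharing inner weights is polynomially better than sampling them independently from a bounded density.

**Remark 1.** The tables in Proposition 1 come from a counting argument. Almost every table works, for all targets at once, but we have no explicit formula for one.

**Remark 2.** Theorem 1 does not cover $d=2$ with $r>7/4$, or ReLU$^k$ with $k\ge1$ in the plain uniform norm. It also leaves the factor $N^{o(1)}$ undetermined.

## Appendix: Proofs

Parts A and B prove the upper bounds. Parts C–E develop the lower bound, and Part F completes the proofs.

### A. Proof of Proposition 1

Put $\Omega=\mathbb B^d\times\{\beta:|\beta|=k\}$ and $g^*(x,\beta)=\partial^\beta g(x)$. A neuron gives the function
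$$u_{\alpha,b}(x,\beta)=\alpha^\beta\sigma_0(\alpha\cdot x-b).$$
Subtracting a Taylor polynomial shows that $\operatorname{dist}(f,\mathcal H_\Theta)\le C\inf_{g\in\mathcal H_\Theta}\sup_\Omega|f^*-g^*|$.

Call a signed measure $\mu$ on $\Omega$ *admissible* if it is finitely supported, has total variation 1, and annihilates $g^*$ for all $g\in\mathcal H_\Theta$. Every bounded $F$ on $\Omega$ satisfies
$$\inf_{g\in\mathcal H_\Theta}\sup_\Omega|F-g^*|=\sup_{\mu\text{ admissible}}\langle\mu,F\rangle.\tag{3}$$
This is finite-dimensional duality on each finite subset of $\Omega$, followed by compactness.

Let $L=\log(n\ell)$. For a fine point $b\in I$, put $v_{j,b}=u_{\alpha_j,b}-u_{\alpha_j,\min I}$. Then $|v_{j,b}|\le\mathbf 1_{S_{j,I}}$, where $S_{j,I}=\{\alpha_j\cdot x\in I\}$. These functions and slabs distinguish at most $C(n^2\ell)^d$ types of points of $\Omega$.

*Choice of the table.* Let $M\ge1$ be an integer and put $\theta=C_1L/M$, with $C_1$ a large constant. Let $\nu$ be a list of $M$ point masses, each of weight $\pm1/M$. Write $\hat w_{j,I}$ for the fraction of them lying in $S_{j,I}$, and define
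$$U_\nu=\Big\{(j,b):|\langle\nu,v_{j,b}\rangle|>4\sqrt{\theta(\hat w_{j,I}+\theta)}\Big\}.$$
For given $M$ there are at most $e^{CML}$ such sets. A uniformly random table misses a given set $U$ with probability at most $e^{-\#U/n}$. By a union bound over $M$ and $\nu$, all but a fraction $1/(n\ell)$ of the tables have the following property:
$$\text{if the table misses }U_\nu,\text{ then }\#U_\nu\le CnML.\tag{4}$$
Fix such a table.

*An inequality for admissible measures.* Let $\mu$ be admissible. Put $w_{j,I}=|\mu|(S_{j,I})$ and
$$\mu_{j,b}=\langle\mu,u_{\alpha_j,b}\rangle=\langle\mu,v_{j,b}\rangle.$$
Then $|\mu_{j,b}|\le w_{j,I}$ and $\sum_Iw_{j,I}\le1$. We abbreviate $w_{j,I}$ to $w$.

Draw $M$ points from $|\mu|$ and give them the signs of $\mu$. Bernstein's inequality and a union bound yield a list $\nu$ such that, for all $j$ and $b$,
$$|\langle\nu,v_{j,b}\rangle-\mu_{j,b}|\le\sqrt{w\theta}+\theta,\qquad|\hat w-w|\le\sqrt{w\theta}+\theta .$$
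By the second inequality, $w+\theta$ and $\hat w+\theta$ are within a factor 4 of each other. Since $\mu_{j,b}=0$ on the table, the table misses $U_\nu$.

If $\mu_{j,b}^2>200\theta w$, then $w>\theta$. Hence $|\mu_{j,b}|>10\sqrt{\theta(w+\theta)}$, and so $(j,b)\in U_\nu$. Taking $M=\lceil200C_1L/t\rceil$ in (4) gives
$$\#\{(j,b):\mu_{j,b}^2/w>t\}\le CnL^2/t\qquad(0<t\le1),$$
where $0/0=0$. There are $n^2\ell$ pairs $(j,b)$, and each ratio is at most 1. Integration in $t$ gives
$$\sum_{j,b}\mu_{j,b}^2/w_{j,I}\le CnL^3.\tag{5}$$

*Conclusion.* Let $M_j=\|\varphi_j^{(k+1)}\|_\infty$. Replace $\varphi_j^{(k)}$ by the step function that interpolates it at the fine points. Its error and its jumps $a_{j,b}$ are at most $2M_j/(n\ell)$. The sum of these errors is within the bound (1). For the step functions, (5) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{j,b}a_{j,b}\mu_{j,b}\Big|^2\le CnL^3\sum_{j,b}a_{j,b}^2w_{j,I}\le CL^3\ell^{-2}\sum_jM_j^2.$$
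Now (3) proves (1). ∎

### B. The upper bound in Theorem 1

**Lemma 1.** *Let $\alpha_j$ be the nodes of the rule of degree $2s$ in Stage 1. Every polynomial $P$ of degree at most $s$ equals $\sum_j\varphi_j(\alpha_j\cdot x)$, where*
$$\sum_j\|\varphi_j^{(k+1)}\|^2_{L^\infty[-1,1]}\le Cs^{2k+3}\|P\|^2_{L^\infty(2\mathbb B^d)}.$$

*Proof.* Let $\lambda_j$ be the cubature weights, and let $U_i$ be the orthonormal Gegenbauer polynomials of index $d/2$. By [2] (see also [1, Proposition 1]), $P=\sum_j\lambda_jq_j(\alpha_j\cdot x)$, where $q_j=\sum_{i\le s}q_{j,i}U_i$ and
$$\sum_j\lambda_j\sum_i(i+1)^2q_{j,i}^2\le Cs^{d+1}\|P\|^2_{L^2(\mathbb B^d)}.$$
On $[-1/2,1/2]$ we have $|U_i^{(k+1)}|\le C(i+1)^{k+1}$. Hence $|q_j^{(k+1)}|^2\le Cs^{2k+1}\sum_i(i+1)^2q_{j,i}^2$ there. Use $\lambda_j\le Cs^{1-d}$ and dilate by 2. ∎

*The case $d\ge3$.* Extend $f\in\mathcal F^{r+k}$ to $\mathbb R^d$. Jackson's theorem gives $f=\sum_sP_s$ over dyadic $s$, with $\deg P_s\le s$ and $\|P_s\|_{L^\infty(2\mathbb B^d)}\le Cs^{-r-k}$.

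By Bernstein's inequality for polynomials, the terms with $s>N^{1/\gamma_d}$ have total norm at most $CN^{-r/\gamma_d}$. For each remaining term, Lemma 1 and Proposition 1 give
$$\operatorname{dist}(P_s,\mathcal H_{\Theta_N})\le C\ell_s^{-1}s^{3/2-r}\log^{3/2}N\le CN^{-1}s^{d+1/2-r}\log^{5/2}N.$$
Summing over $s$ proves the upper bound.

*The case $d=2$.* Draw $N$ points independently from the uniform probability measure $\pi$ on $\mathbb S^1\times[-1,1]$. We use two known facts.

- For $0<t\le1$, every finitely supported probability measure in the plane agrees within $t$, on all half-planes, with a probability measure having at most $Ct^{-4/3}$ atoms [17].
- For a class of VC dimension $V\ge1$, with probability at least $1-1/N$, every set of the class missed by the sample has measure at most $CVN^{-1}\log N$ [20].

Let $t\in[1/N,1]$ be dyadic and put $M=\lceil Ct^{-4/3}\rceil$. Consider the sets $\{(\alpha,b):|\langle\nu,u_{\alpha,b}\rangle|>2t\}$, where $\nu$ has $M$ atoms with masses in $(t/M)\mathbb Z\cap[-1,1]$. They have at most $(Cn^2M/t)^M$ traces on any $n$ points. Their VC dimension is therefore at most $CM\log N$. Fix a sample $\Theta$ for which the second fact holds for all these classes.

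Let $\mu$ be admissible and put $F(\alpha,b)=\langle\mu,u_{\alpha,b}\rangle$. Apply the first fact to the positive and negative parts of each component of $\mu$, and round the masses. This gives $\nu$ as above with $|\langle\nu,u_{\alpha,b}\rangle-F(\alpha,b)|\le2t$ everywhere. Since $F$ vanishes on $\Theta$,
$$\pi\{|F|>4t\}\le Ct^{-4/3}N^{-1}\log^2N.$$
Consequently $\|F\|_{L^{4/3}(\pi)}\le CN^{-3/4}\log^{9/4}N$.

Extend $f\in\mathcal F^{r+k}$ with compact support, and let $f=\sum_sf_s$ be its Littlewood–Paley decomposition. Then $|f_s(x)|\le Cs^{-r-k}(1+|x|)^{-3}$. Fourier inversion gives
$$f_s(x)=\int_{\mathbb S^1}q_\alpha(\alpha\cdot x)\,d\alpha,\qquad q_\alpha(t)=c\int|\tau|\hat f_s(\tau\alpha)e^{i\tau t}\,d\tau.$$
Hence $\langle\mu,f_s^*\rangle=c\int aF\,d\pi$, where $a(\alpha,b)=q_\alpha^{(k+1)}(b)$.

Plancherel's theorem gives $\|a\|_2\le Cs^{3/2-r}$. Moreover, $a(\alpha,\cdot)$ is the convolution of the Radon transform of $f_s$ with a kernel of $L^1$ norm at most $Cs^{k+2}$. So $\|a\|_\infty\le Cs^{2-r}$, and therefore $\|a\|_4\le Cs^{7/4-r}$. By Hölder's inequality and (3),
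$$\operatorname{dist}(f_s,\mathcal H_\Theta)\le Cs^{7/4-r}N^{-3/4}\log^{9/4}N.$$
Sum this over $s\le N^{3/7}$. The other terms have total norm at most $CN^{-3r/7}$. ∎

### C. Testing a bounded network

From now on $|\cdot|$ denotes the maximum norm of a vector or the measure of a subset of $\mathbb R$. Fix $\varepsilon_0>0$. Let $R$ be a large integer, and suppose that
$$\#\Theta\le N\le R^{d+1},\qquad R^{\varepsilon_0}\le\kappa\le Q\le R.$$
Let $D\ge d+k$ be a large integer depending on $d$, $k$ and $\varepsilon_0$. Constants may depend on all fixed parameters, including $D$, but not on $R$ or $\Theta$.

A quantity is *negligible* if it is at most $CR^{C'}\kappa^{-D}$, with $C'$ depending only on $d$. We take $D$ so large that each negligible quantity below is $o(1/N)$.

After a dilation, the domain contains $[-d-7,d+7]^d$ in its interior. Write its points as $(x,s/R)$ with $x\in\mathbb R^{d-1}$. The $k$-th derivative in the last variable of any element of $\mathcal H_\Theta$ is almost everywhere of the form
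$$g(x,s)=g_0(x)+\sum_{z\in Z}c_z\mathbf 1\{s>z\cdot(x,1)\}.\tag{6}$$
Here $Z\subset\mathbb R^d$ lists the distinct non-vertical hyperplanes of $\Theta$ that meet the open domain. Define the seminorm
$$[\Psi]=\sup\Big\{\Big|\sum_{z\in Z}c_z\Psi(z)\Big|:g\text{ as in (6)},\ \|g\|_{L^\infty}\le1\Big\}.$$
It depends only on the values of $\Psi$ on $Z$. Since each $c_z$ is a jump of $g$, we have $[\Psi]\le2N\|\Psi\|_\infty$.

Put $X\psi(z)=\int\psi(x,z\cdot(x,1))\,dx$. If $\psi$ is smooth in $s$ and supported in the domain, then
$$-\iint g\,\partial_s\psi\,dx\,ds=\sum_zc_zX\psi(z).\tag{7}$$

We shall change coordinates. Let $v\in[0,1]^{d-1}$, $w\in[0,R]^{d-1}$ and $\bar x=(x_2,\dots,x_{d-1},1)$. Replace $x_1$ by $x_1+v\cdot\bar x$ and $s$ by $s-w\cdot\bar x$. In the variables $(x,s/R)$ this affine map and its inverse have bounded coefficients. It preserves the form (6), and replaces $z=(\lambda,z')$ by
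$$(\lambda,y),\qquad y=z'-w-\lambda v.\tag{8}$$
The new domain contains $\{|x|\le1,\ |s|\le7R\}$. The next two lemmas hold in any of these coordinate systems. We write $b$ for the last coordinate of $y$.

Put $C_0=(d+2)^2$. A *packet* of scale $\delta\in[R^{-C_0},1]$ is a product $W(\lambda,y)\eta(b)$ of smooth functions such that:

- $W$ is supported in $\{|\lambda|\le2R,\ |y|\le2\}$, and $|\partial^\beta W|\le C\delta^{-|\beta|}$ for derivatives of order at most $D$;
- $\eta$ has period $\delta/\kappa$ and mean zero, and $|\eta'|\le R^{C_0}$.

For $\varrho>0$, define the energy
$$\mathcal E_\varrho(\Psi)=\varrho^{1-d}\sum_{l\in\{0,d\}}\varrho^{2l}\int\Big(|\partial_\lambda\partial_b^l\Psi|^2+\frac{|\partial_b^l\Psi|^2}{(R\varrho)^2}\Big)\,d\lambda\,dy.$$

**Lemma 2.** *If $\Psi$ is a sum of at most $R^{C_0}$ packets, then for every $\varrho>0$,*
$$[\Psi]\le C\big(R\log R\cdot\mathcal E_\varrho(\Psi)\big)^{1/2}+1.$$

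*Proof.* Write the frequency variable as $(\xi,\tau)$, with $\tau$ dual to $b$. Let $\mathcal I=\{|\tau|\le\max(|\xi|,\kappa)\}$.

Expand each $\eta$ in a Fourier series. The absolute values of its coefficients sum to at most $CR^{C_0}$, and each of its frequencies $(0,\tau)$ is at distance at least $\kappa/\delta$ from $\mathcal I$. Also $|\hat W(\zeta)|\le CR(1+\delta|\zeta|)^{-D}$. Hence $\sup_{\mathcal I}|\hat\Psi|$ and $\int_{\mathcal I}|\hat\Psi|$ are negligible. Define
$$\psi(x,s)=(2\pi)^{-d}\,\mathbf 1_{|x|\le1}\int|\tau|^{d-1}\hat\Psi(\tau x,\tau)e^{i\tau s}\,d\tau.$$
The substitution $\xi=\tau x$ shows that $X\psi$ is the inverse Fourier transform of $\hat\Psi\,\mathbf 1_{|\xi|\le|\tau|}$. So $X\psi-\Psi$ is uniformly negligible.

We next localize $\psi$. Let $\Psi_x$ be the push-forward of $\Psi$ under $z\mapsto z\cdot(x,1)$. Its Fourier transform is $\hat\Psi(\tau x,\tau)$, and it is supported in $[-S,S]$, where $S=2R|x_1|+2d$.

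Away from the origin, the kernel of the multiplier $|\tau|^{d-1}$ is a multiple of $|s|^{-d}$. For $|s|\ge2S$ we therefore have $\psi(x,s)=c_d\int\Psi_x(s')|s-s'|^{-d}ds'$. Insert a cutoff equal to 1 on $[-S,S]$ and supported in $|s'|\le3S/2$. Parseval's identity gives
$$|\psi(x,s)|\le C\int|\hat\Psi(\tau x,\tau)|(1+|\tau|)^{-D}d\tau.$$
Splitting the integral at $|\tau|=\kappa$ shows that it is negligible.

We may thus multiply $\psi$ by a cutoff in $s/S$ that equals 1 for $|s|\le2S$ and vanishes for $|s|\ge3S$, with negligible errors. By (7) and the Cauchy–Schwarz inequality,
$$[\Psi]\le1+C\int_{|x|\le1}S^{1/2}\|\partial_s\psi(x,\cdot)\|_2\,dx\le1+C\Big(\frac{\log R}R\int S^2\|\partial_s\psi(x,\cdot)\|_2^2\,dx\Big)^{1/2}.$$
By Plancherel's theorem and the substitution $\xi=\tau x$, the last integral is at most
$$C\int(R^2\xi_1^2+\tau^2)|\tau|^{d-1}|\hat\Psi|^2\,d\xi\,d\tau\le CR^2\mathcal E_\varrho(\Psi).$$
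Here we used $|\varrho\tau|^{d\pm1}\le1+|\varrho\tau|^{2d}$. ∎

A *cell* is an interval $[l,l+1]\subset[0,R]$ with $l\in\mathbb Z$.

**Lemma 3.** *Let $\mathcal G$ be a union of at least $R/2$ cells. There is a smooth $\Phi$, independent of $Z$ and supported in $\mathcal G\times[-1,1]^{d-1}$, such that $|\partial^\beta\Phi|\le C_\beta Q^{|\beta|}$ and*
$$[\Phi]\le cR\quad\Longrightarrow\quad E(\Theta,r)\ge c(QR)^{-r}.$$

*Proof.* Fix nonzero smooth functions $h$ and $\chi$, supported in $(-1,1)$ and $\{|x|\le1,\ x_1\ge1/2\}$ respectively. For a cell $T\subset\mathcal G$ with midpoint $\lambda_T$, put
$$\psi_T(x,s)=\chi(x)h^{(D)}\big(Q(s-\lambda_Tx_1)\big).$$
These functions have disjoint supports. Let $\psi=\sum_T\psi_T$ and $z_T=(\lambda_T,0)$.

Suppose that $|z-z_T|\ge1/4$. If one of the first $d-1$ coordinates of $z-z_T$ has modulus at least $1/(8d)$, then $D$ integrations by parts give $|X\psi_T(z)|\le CQ^{-D}$. Otherwise $|(z-z_T)\cdot(x,1)|\ge1/8$ on the support of $\chi$, and $X\psi_T(z)=0$.

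Take a smooth $\zeta$ that equals 1 for $|z|\le1/4$ and is supported in $|z|<1/2$. Put $\Phi=\sum_T\zeta(\cdot-z_T)X\psi_T$. Then $\Phi$ has the stated support and derivative bounds, and $X\psi-\Phi$ is negligible.

The function
$$f=(QR)^{-k}\sum_T\chi(x)h^{(D+1-k)}\big(Q(s-\lambda_Tx_1)\big)$$
has $C^{r+k}$ norm at most $C(QR)^r$ in the original variables. Its $k$-th derivative in the variable $s/R$ is $f_1=Q^{-1}\partial_s\psi$. We have
$$\|f_1\|_\infty\le C,\qquad\|\partial_s\psi\|_1\le CR,\qquad\iint f_1\,\partial_s\psi\ge c_1R.$$
If $g$ is of the form (6) and $\|f_1-g\|_{L^\infty}=\theta\le1$, then (7) gives $c_1R\le C\theta R+C([\Phi]+1)$. So $\theta$ is bounded below when $[\Phi]\le cR$ with $c$ small. ∎

### D. Choosing the coordinates

Put $q=2$ if $d=2$ and $q=1$ otherwise, so that $\gamma_d=d+1/(1+q)$. Fix an integer $J\ge3$ and let $B=d+6$. For a large integer $Q$, set
$$R=Q^{(1+q)J+2B},\quad\Lambda=Q^{J+B},\quad\kappa=Q^{1/(3J)},\quad\delta_{i,j}=Q^{-i-j-B-(q-1)J}.$$
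Define $i_*$ by $Q^{i_*}=QR^{d+1}$. Neither $i_*$ nor the required $\varepsilon_0$ depends on $Q$. In Parts D and E we assume
$$N\le R^dQ^{J-2}.\tag{9}$$

**Lemma 4.** *There are sets $Z_0\subset\dots\subset Z_J=Z$ with $\#Z_j\le R^dQ^{j-1}$ and the following property. Every closed parallelepiped, possibly degenerate, that contains at least $Q/\kappa^2$ points of $Z_{j+1}$ contains a point of $Z_j$.*

*Proof.* Parallelepipeds have at most $R^C$ traces on $Z$. Keep each point of $Z_{j+1}$ independently with probability $C_1\kappa^2Q^{-1}\log R$, where $C_1$ is large. With positive probability, every large trace is hit and at most a fraction $\kappa^3/Q$ of the points is kept. Iterate, using (9) and $\kappa^{3J}=Q$. ∎

These sets are fixed before $(v,w)$ is chosen. In the coordinates (8), let $\mathcal T=[0,R]\times[-2,2]^{d-1}$.

For $0\le i\le i_*$ and $0\le j<J$, an *$(i,j)$-pair* consists of points $z,\tilde z\in Z_{j+1}\cap\mathcal T$ with
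$$\lambda_z<\lambda_{\tilde z},\qquad|y_z-y_{\tilde z}|\le4\delta_{i,j}.$$
Its *length* is $\lambda_{\tilde z}-\lambda_z$, and it *covers* the points of $[\lambda_z,\lambda_{\tilde z}]$. Every $(i,j)$-pair is also a $(0,j)$-pair.

Let $V_i$ be the set covered by the $(i,j)$-pairs of length at most 1, over all $j$. Let $e(\lambda)$ be the sum of $(\text{length})^{-2}$ over all $j$ and all $(0,j)$-pairs of length greater than 1 that cover $\lambda$. Call a cell $T$ *good* if:

(a) $T\times[-2,2]^{d-1}$ contains no point of $Z_0$, and $T$ is at distance at least $\Lambda/Q$ from $\Lambda\mathbb Z$;

(b) $|V_i\cap T|\le Q^{-i-1}/2$ for all $i\le i_*$;

(c) $\int_Te\le Q^{2-B}$.

**Lemma 5.** *For some $(v,w)$, we have $\#(Z\cap\mathcal T)\le RQ^J$, and all but $RQ^{-1/2}$ cells are good.*

*Proof.* Choose $v$, $w$ and $\lambda_0\in[0,R]$ independently and uniformly. Then $\mathbf E\,\#(Z_j\cap\mathcal T)\le CRQ^{j-1}$. In particular, (a) fails for $O(R/Q)$ cells on average.

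Put $z_0=(\lambda_0,w+\lambda_0v)$. All boxes in this proof are taken in the coordinates before the change (8). The pair $(z_0,v)$ has density at most $R^{-d}$ on $\mathbb R^d\times[0,1]^{d-1}$. Call $\lambda_0$ *regular* if
$$\#\big(Z_{j+1}\cap(z_0+[-4t,4t]^d)\big)\le Q^{j+1}t^d$$
for all $j<J$ and all dyadic $t\in[1,2R]$. If a cell contains an irregular point, then all of its points violate this condition with $5t$ in place of $4t$. By Markov's inequality, the expected number of such cells is $O(RQ^{-1}\log Q)$.

If two fixed points have first coordinates differing by more than $t/2$, then (8) gives
$$\mathbf P_v\{|y_z-y_{\tilde z}|\le4\delta\}\le C(\delta/t)^{d-1}.\tag{10}$$

*Short pairs.* Let $\delta=\delta_{i,j}\le t\le1$. Let $m_t$ count the points of $Z_{j+1}$ in $z_0+[-t,t]\times[-3,3]^{d-1}$. It depends only on $z_0$, and $R^{-d}\int m_t\,dz_0\le CQ^jt$.

Fix $z_0$. By (10), the set of $v$ for which an $(i,j)$-pair of length in $(t/2,t]$ covers $\lambda_0$ has measure at most
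$$\min\{1,Cm_t^2(\delta/t)^{d-1}\}.$$
For $d\ge3$ this is at most $Cm_t\delta/t$, because $\min\{1,x^2\}\le x$. For $d=2$ and regular $\lambda_0$ it is at most $CQ^Jm_t\delta/t$, because $m_t\le Q^J$. A covering pair of length at most $\delta$ requires $m_\delta\ge1$. Summing over dyadic $t$ and over $j$ gives
$$\mathbf P\{\lambda_0\in V_i,\ \lambda_0\text{ regular}\}\le CQ^{-i-B}\log Q.\tag{11}$$

*Long pairs.* Let $t\ge2$ be dyadic. Suppose that a $(0,j)$-pair $(z,\tilde z)$ of length in $(t/2,t]$ covers a regular $\lambda_0$. Then the cube $z+[-2t,2t]^d$ contains $\tilde z$, and it contains at most $Q^{j+1}t^d$ points of $Z_{j+1}$. These two conditions involve no randomness, and at most $R^dQ^{2j+1}t^d$ couples $(z,\tilde z)$ satisfy them.

Each such couple forms a pair covering $\lambda_0$ with probability at most $C(\delta_{0,j}/t)^{d-1}\,tR^{-d}$. The first factor comes from (10), and the second from the position of $z_0$. Hence
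$$\mathbf E\big[e(\lambda_0)\mathbf 1_{\text{regular}}\big]\le C\log Q\sum_jQ^{2j+1}\delta_{0,j}^{d-1}\le CQ^{1-B}\log Q.\tag{12}$$

By (11), (12) and Markov's inequality, the expected number of cells that are not good is $O(RQ^{-1}\log Q)$. One more application of Markov's inequality proves the lemma. ∎

Fix this $(v,w)$, and let $\mathcal G$ be the union of the good cells. Put $\mathcal G_h=\mathcal G$ for $h\ge(i_*+1)J$. For smaller $h$, define $\mathcal G_h$ recursively as the union of the cells $T$ such that
$$|\Delta\cap\mathcal G_{h+1}|\ge\tfrac34|\Delta|$$
for every interval $\Delta\subset[0,R]$ of length at least 1 that meets $T$.

Then $\mathcal G_h\subset\mathcal G_{h+1}$. The Hardy–Littlewood maximal inequality gives $|[0,R]\setminus\mathcal G_h|\le C|[0,R]\setminus\mathcal G_{h+1}|$. The number of steps does not depend on $Q$, so $|\mathcal G_0|\ge R/2$ for large $Q$. By (b), every interval $\Delta\subset[0,R]$ of length at least 1 that meets $\mathcal G_h$ satisfies
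$$|\Delta\cap(\mathcal G_{h+1}\setminus V_i)|\ge|\Delta|/2\qquad(i\le i_*).\tag{13}$$

### E. Interpolation by packets

Let $\mathcal D_i$ be the class of functions $F(\lambda,y)$ that are smooth in $y$, are supported in $\mathcal G_{iJ}\times[-1,1]^{d-1}$, and satisfy the following bounds. Every $y$-derivative of order $l\le D$ is bounded by $Q^{-i}Q^{(i+1)l}$, and is Lipschitz in $\lambda$ with constant $Q^{(i+1)l}$.

**Lemma 6.** *Every $F\in\mathcal D_0$ satisfies $[F]\le CRQ^{-2}$.*

*Proof.* Let $A_i=\sup_{F\in\mathcal D_i}[F]$. For $i>i_*$ we have $A_i\le2NQ^{-i}\le1$. Since $i_*$ is fixed, it suffices to prove
$$A_i\le RQ^{-2}+C\sup_{i'>i}A_{i'}\qquad(i\le i_*).\tag{14}$$
We shall write $F\in\mathcal D_i$, on the set $Z$, as a sum of packets of small energy and of errors lying in later classes. Abbreviate
$$a=Q^{-i},\qquad\delta_j=\delta_{i,j},\qquad\Gamma_j=\mathcal G_{iJ+j}\setminus V_i.$$

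*Step 1: flattening.* Let $\Delta\subset\mathcal G_{iJ}$ be an interval of the grid $(a/Q)\mathbb Z$. By (b), at least half of $\Delta$ lies outside $V_i$. Let $u$ map $\Delta$ monotonically onto itself, with slope 0 on $V_i$ and a constant slope, at most 2, on the rest of $\Delta$. Let $u$ be the identity outside $\mathcal G_{iJ}$.

Put $F_0(\lambda,y)=F(u(\lambda),y)$. Since $|u(\lambda)-\lambda|\le a/Q$, we have $F-F_0\in3\mathcal D_{i+1}$.

*Step 2: the induction.* We construct functions $F_j$, $0\le j\le J$, with the following properties.

(i) $F_j$ is supported in $[0,R]\times[-1,1]^{d-1}$ and vanishes for $\lambda\in\Lambda\mathbb Z$. It is smooth in $y$, and its $y$-derivatives of order $l\le D$ are bounded by $Ca\delta_j^{-l}$.

(ii) $F_j$ is Lipschitz in $\lambda$, and $\partial_\lambda F_j=0$ almost everywhere outside $\Gamma_j$.

(iii) $F_j(\lambda_z,y)=0$ whenever $z\in Z_j$ and $|y-y_z|\le4\delta_j$.

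These hold for $F_0$, by Step 1 and (a). Suppose that they hold for $F_j$, and write $\delta=\delta_j$.

Take a smooth partition of unity $\omega_p(y)=\omega((y-p)/\delta)$, $p\in\delta\mathbb Z^{d-1}$, with $\omega$ supported in $[-1,1]^{d-1}$. Only those $p$ with $|p|\le1+\delta$ matter. For each of them we use the following terms.

- The *column points* are the $z\in Z_{j+1}$ with $\lambda_z\in[0,R]$ and $|y_z-p|\le2\delta$.
- The *nodes* are the first coordinates of the column points, together with the multiples of $\Lambda$ in $[0,R]$.
- A *gap* is an open interval between consecutive nodes that meets $\Gamma_j$ in positive measure.
- The *blocks* are the components of $[0,R]$ that remain after the gaps are removed. A block may be a single point.

By (ii), on a block $\Delta$ the function $F_j(\lambda,\cdot)$ equals a fixed function $f_\Delta$. We now define a function $G_p$, first on blocks and then on gaps.

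*Blocks with at least $Q/\kappa^2$ column points.* By Lemma 4, one of these points lies in $Z_j$. By (iii), $\omega_pf_\Delta=0$. Put $G_p=0$ on such a block.

*Other blocks.* Let $S$ be the set of $b$ that lie within $5\delta/Q$, modulo $\delta/\kappa$, of the last coordinate of some column point of the block. Its density $\theta$ is at most $10/\kappa\le1/2$. Mollify $(\mathbf 1_S-\theta)/(1-\theta)$ at scale $\delta/Q$ to obtain $\eta_\Delta$.

This function has period $\delta/\kappa$ and mean zero, and $|\eta_\Delta^{(l)}|\le C(Q/\delta)^l$. It equals 1 within $4\delta/Q$ of the last coordinate of each column point of the block. Put
$$G_p(\lambda,y)=\omega_p(y)f_\Delta(y)\eta_\Delta(b)\qquad(\lambda\in\Delta).$$

*Gaps.* A gap contains a point of $\mathcal G\setminus V_i$. If both of its ends come from column points, these points form an $(i,j)$-pair, so the gap is longer than 1. Otherwise one end lies in $\Lambda\mathbb Z$, and the gap has length at least $\Lambda/Q$ by (a). In both cases (13) shows that $\Gamma_{j+1}$ fills at least half of the gap.

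Across the gap, interpolate between the two end values of $G_p$, linearly in the quantity $|\Gamma_{j+1}\cap[0,\lambda]|$. On a gap $\Delta$, the $y$-derivatives of order $l$ then satisfy
$$|\partial_\lambda\partial_y^lG_p|\le Ca(Q/\delta)^l\,|\Delta|^{-1}\mathbf 1_{\Gamma_{j+1}}.\tag{15}$$

Put $G^j=\sum_pG_p$ and $F_{j+1}=F_j-G^j$. Properties (i) and (ii) follow from the construction.

To check (iii), let $z\in Z_{j+1}$ with $\lambda_z\in[0,R]$, and let $|y|\le1$ and $|y-y_z|\le4\delta/Q$. If $\omega_p(y)\ne0$, then $z$ is a column point of $p$. For both kinds of block it follows that $G_p(\lambda_z,y)=\omega_p(y)F_j(\lambda_z,y)$. Summing over $p$ proves (iii).

In particular $F_J=0$ on $Z$. Hence
$$[F]\le3A_{i+1}+\sum_{j<J}[G^j].\tag{16}$$

*Step 3: smoothing.* Fix $j$, and write $G=G^j$ and $\delta=\delta_j=Q^{-i'}$. Note that $i'>i$. Take a smooth $\vartheta\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. Define
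$$\tilde G(\lambda,y)=\sum_{l\in\mathbb Z}\vartheta(\lambda/\delta-l)\,G(l\delta,y).$$
Then $\tilde G=G$ on every cell on which $G$ does not depend on $\lambda$. So $G-\tilde G$ is supported in $\mathcal G_{iJ+j+1}\times[-1,1]^{d-1}$, and $\mathcal G_{iJ+j+1}\subset\mathcal G_{i'J}$. Since all gaps are longer than 1, (15) gives
$$G-\tilde G\in C\mathcal D_{i'}.\tag{17}$$

By (i), $\tilde G$ is a sum of at most $CR\delta^{-d}\le R^{C_0}$ packets of scale $\delta\ge R^{-d-3}$. The Cauchy–Schwarz inequality on each grid interval also gives $\|\partial_\lambda\partial_b^l\tilde G\|_2\le C\|\partial_\lambda\partial_b^lG\|_2$.

*Step 4: the energy.* Take $\varrho=\delta/Q$. By (15) and the bounded overlap of the $\omega_p$, the terms of $\mathcal E_\varrho(\tilde G)$ that contain $\partial_\lambda$ are at most
$$CQ^{d-1}\sum_p\ \sum_{\text{gaps }\Delta}\frac{|\Delta\cap\mathcal G|}{|\Delta|^2}.$$
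Gaps with both ends in $\Lambda\mathbb Z$ are omitted here, since $G_p$ vanishes on them.

Each point is a column point of boundedly many $p$. So the gaps that come from pairs contribute at most $C\int_{\mathcal G}e\le CRQ^{2-B}$ to the double sum. There are at most $CRQ^J$ other gaps, and each contributes at most $Q/\Lambda$. These terms of the energy are therefore at most $CRQ^{d+1-B}$.

Next, $G_p$ vanishes on every interval of the grid $\Lambda\mathbb Z$ that carries no column point. The support of $\tilde G$ thus has volume at most $CRQ^J\Lambda\delta^{d-1}$. Since $a/\varrho\le Q^{B+qJ}$, the remaining terms of the energy are at most
$$CQ^{d-1}\cdot RQ^J\Lambda\cdot\frac{Q^{2B+2qJ}}{R^2}=CRQ^{d-1-B}.$$

As $B=d+6$, Lemma 2 gives $[\tilde G]\le CRQ^{-5/2}\log^{1/2}Q$. Together with (16) and (17), this proves (14) for large $Q$. ∎

### F. Proofs of the main results

*Proof of Theorem 1.* The upper bound was proved in Part B. For the lower bound, fix $J$. Given a large $N$, let $Q$ be the least integer satisfying (9).

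For any assignment of size at most $N$, choose coordinates by Lemma 5 and apply Lemma 3 to $\mathcal G_0$. The resulting $\Phi$ lies in $CQ\,\mathcal D_0$. By Lemma 6, $[\Phi]\le CR/Q$. Therefore $E_N(r)\ge c(QR)^{-r}\ge c'N^{-r\theta_J}$, where
$$\theta_J=\frac{(1+q)J+2B+1}{d\big((1+q)J+2B\big)+J-2}\ \longrightarrow\ \frac1{\gamma_d}\qquad(J\to\infty).$$

We also have $E_N(r)\ge c/N$. Indeed, for $f=cx_d^{k+1}$ the derivative $\partial_d^kf$ is linear and non-constant on vertical lines, while (6) has at most $N$ jumps on such a line. These two bounds give (2) for large $N$, and monotonicity in $N$ covers the remaining values. ∎

*Proof of Theorem 2.* The lower bound $cm^{-2r/(2r+d)}$ holds for all estimators [21, Chap. 3], [22].

Given $\Theta$, use (3) to choose $f\in\mathcal F^r$ and an admissible $\mu$ with $\langle\mu,f\rangle\ge E_N(r)/2$. Take $\rho_X=|\mu|$ and noiseless outputs $f(x)$. Every $g\in\mathcal H_\Theta$ then satisfies
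$$\|f-g\|_{L^2(\rho_X)}\ge\langle\mu,f-g\rangle\ge E_N(r)/2.$$

For the upper bound, put $\theta=m^{-r/(2r+d)}+2E_N(r)$ and choose $\Theta$ with $E(\Theta,r)<\theta$. The class $\mathcal F^r$ has a uniform $\theta$-net whose cardinality has logarithm at most $C\theta^{-d/r}$. Replace each element of the net by an approximant in $\mathcal H_\Theta$. Least squares over this finite, uniformly bounded class has risk at most $C(\theta^2+\theta^{-d/r}/m)\le C\theta^2$ [21, Thm. 7.1]. ∎

*Proof of Corollary 1.* Take $k=0$ and $r=1$, and let $\Theta$ describe the half-spaces. If $P$ and $P'$ agree on them, Kantorovich duality gives $W_1(P,P')\le2E(\Theta,1)$. Conversely, every admissible $\mu$ has the form $(P-P')/2$ for such a pair. By (3), the supremum in the corollary equals $2E(\Theta,1)$. Apply Theorem 1. ∎

*Proof of Proposition 2.* Let $\varepsilon>0$ be small, and put
$$R=\lceil N^{1/(\gamma_d'-\varepsilon)}\rceil,\qquad n=R^{2d/(d+1)-\varepsilon}\ge NR^{1-d},\qquad Q=\kappa=R^{\varepsilon/(2d+4)}.$$
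Take $v=w=0$, and take $\Phi$ from Lemma 3 with $\mathcal G=[0,R]$. The point $z$ that represents a random neuron has density at most $CR^{-d}$ on $[-2R,2R]^d$. So the support of $\Phi$ contains at most $Cn$ points of $Z$ on average.

For each such point $z$, let $\delta_z\le1/2$ be the largest dyadic number for which
$$z+2\delta_z\big([-R,R]\times[-1,1]^{d-1}\big)$$
contains no other point of $Z$. Given $z$, the probability that $\delta_z\le\delta$ is at most $Cn\delta^d$. Hence $\mathbf E\sum_z\delta_z^{-1}\le Cn^{1+1/d}$. With probability $1-O(1/Q)$, therefore, $\sum_z\delta_z^{-1}\le Qn^{1+1/d}$.

Let $\omega$ be smooth and supported in $[-1,1]^d$, with $\omega(0)=1$. On $Z$, the function $\Phi$ equals the sum of the packets
$$\Phi(z)\,\omega\Big(\frac{\lambda-\lambda_z}{R\delta_z},\frac{y-y_z}{\delta_z}\Big)\cos\frac{2\pi Q(b-b_z)}{\delta_z}.$$
Packets with the same $\delta_z=\delta$ have disjoint supports, and each has energy $\mathcal E_{\delta/Q}\le CQ^{d+1}/(R\delta)$. Applying Lemma 2 to each of the $O(\log R)$ values of $\delta$ gives
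$$[\Phi]\le C\big(Q^{d+2}n^{1+1/d}\big)^{1/2}\log^2R=o(R).$$
By Lemma 3, $E(\Theta,r)\ge c(QR)^{-r}$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎
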